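# SPIDER-EP: convergent Expectation Propagation without stored sites and without log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Propagation (EP) is a standard method for approximate Bayesian inference, but it may fail to converge and it stores one site per observation. Its convergent variants keep all the sites and come with no rate, while its low-memory variants change the fixed points. We propose an algorithm with neither defect. For $n$ bounded measurable log-likelihoods on $\mathbb R^d$, it stores $O(d^2)$ numbers and converges almost surely to the set of exact EP fixed points. The number of moment evaluations needed for accuracy $\epsilon$ is polynomial in $n$ and $1/\epsilon$, and does not depend on $d$. A second result covers smooth unbounded log-likelihoods.

**Index Terms:** Large scale learning, Approximate Bayesian inference, Expectation Propagation, Nonconvex optimization, Variance reduction.

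## 1. Introduction

Bayesian learning from a large data set often requires a Gaussian approximation of a posterior
$$
p(x)\propto p_0(x)\prod_{i=1}^n t_i(x),\qquad x\in\mathbb R^d,
$$
where $t_i$ is the likelihood of example $i$ and the prior $p_0$ is Gaussian. After an affine change of variables, $p_0=\mathcal N(0,I)$. Expectation Propagation [1] replaces each $\log t_i$ with a quadratic polynomial $s_i$, called a *site*. A nondegenerate Gaussian $q$ is an *EP fixed point* if there are sites such that

- **(F1)** each *tilted distribution*, proportional to $t_i\,q\,e^{-s_i}$, has the mean and covariance of $q$;
- **(F2)** $q\propto p_0\exp(\sum_i s_i)$.

The factor $qe^{-s_i}$ is the *cavity*. The basic operation of EP, and our unit of cost, is a *moment evaluation*: the exact computation of the mean and covariance of one tilted distribution for one Gaussian cavity.

The usual iteration maintains (F2) and updates the sites towards (F1). It has two well-known defects. First, it need not converge, in particular when the factors are not log-concave [1]. Double loop algorithms [2, 3, 4] restore convergence, and related stochastic methods accept Monte Carlo moments [5, 6]. To our knowledge, none of them comes with a bound on the number of moment evaluations. Such a bound is known for belief propagation on sparse binary models [7].

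Second, all these EP methods store $n$ sites, which takes $O(nd^2)$ numbers for multivariate factors. Stochastic EP [8], averaged EP [9] and black-box $\alpha$-divergence minimization [10] reduce this to $O(d^2)$ by tying the sites together. They then solve different equations. For example, when $d=n$ and $t_i$ depends on $x_i$ only, EP returns the exact moments, whereas a tied cavity retains a fraction $1-1/n$ of the site it should exclude.

This leaves open whether the true EP fixed points can be reached at a guaranteed rate with a memory that does not grow with $n$. Our first contribution is a positive answer for all bounded log-likelihoods, with no convexity, continuity or low-rank assumption (Theorem 1). Our second contribution is a bound for Lipschitz and smooth log-likelihoods, such as those of logistic, softmax and Student-$t$ regression (Theorem 2).

**Notations.** The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $\nu=\mathcal N(0,I)$. Let $\mathcal Q$ be the space of quadratic polynomials with zero mean under $\nu$. We identify $f(z)=a^Tz+\frac12(z^TMz-\operatorname{tr}M)$, where $M$ is symmetric, with the pair $(a,M)$. We use the scalar product of $L^2(\nu)$, so that
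$$
\|f\|^2=|a|^2+\tfrac12\|M\|_F^2,\qquad f(z)=\langle f,\chi(z)\rangle,\qquad \chi(z)=(z,\,zz^T-I).
$$
For linear maps, $\|\cdot\|$ is the operator norm. The notation $\tilde O$ hides logarithmic factors.

## 2. EP as a finite-sum problem

Our main result needs a single assumption.

**A1.** The functions $t_i$ are measurable, and $e^{-B}\le t_i\le 1$ for some $B>0$.

The upper bound $1$ is a normalization. A1 covers the clutter problem [1], any classifier with label noise, and Gibbs posteriors with a bounded loss. Moving a Gaussian factor from $t_i$ to the prior does not change the fixed points. Hence A1 also covers finite Gaussian scale mixtures, as used in robust and sparse regression.

A *frame* is a pair $\theta=(m,C)$ with $C$ invertible. It represents the Gaussian $q_\theta=\mathcal N(m,CC^T)$ together with the coordinates $x=m+Cz$. Set $\mathcal D=\{(a,M)\in\mathcal Q: M\prec I\}$, and for $c\in\mathcal D$,
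$$
A(c)=\log\mathbb E_\nu[e^{c(z)}],\qquad A_i(c;\theta)=\log\mathbb E_\nu[t_i(m+Cz)\,e^{c(z)}].
$$
These functions are smooth and strictly convex in $c$. The gradient and Hessian of $A$ are the mean and covariance of $\chi$ under the Gaussian $\nu_c\propto e^c\nu$. Those of $A_i$ are the same quantities under the tilted distribution with cavity $\nu_c$. Thus $\nabla A_i$ costs one moment evaluation.

In these coordinates, (F1) reads $\nabla A_i(-s_i;\theta)=0$. Under A1 this equation has exactly one solution (Proposition 4):
$$
s_i(\theta)=-\operatorname*{argmin}_{c\in\mathcal D}A_i(c;\theta).\tag{1}
$$
A site can therefore be recomputed from $q_\theta$ and $t_i$, and need not be stored. The remaining condition (F2) is $h(\theta)=0$, where
$$
h(\theta)=\pi(\theta)+\sum_{i=1}^n s_i(\theta),\qquad \pi(\theta)=(-C^Tm,\;I-C^TC).
$$
Here $\pi(\theta)$ is $\log(p_0/q_\theta)$, centered. We measure accuracy by the affine invariant quantity
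$$
\|h(\theta)\|^2=\operatorname{Var}_{q_\theta}\Big[\log\frac{p_0\exp(\sum_i s_i)}{q_\theta}\Big].
$$
It controls both the Kullback–Leibler divergence between the two sides of (F2) and the usual moment mismatch of EP (Proposition 8).

Our Lyapunov function is the EP free energy with the tilted distributions eliminated:
$$
W(\theta)=\mathrm{KL}(q_\theta\|p_0)-\sum_{i=1}^n\min_{c\in\mathcal D}A_i(c;\theta).
$$
Both $W$ and $\|h\|$ depend on $\theta$ only through $q_\theta$. The choice $c=0$ and Jensen's inequality give
$$
\mathrm{KL}(q_\theta\|p_0)\le W(\theta)\le \mathrm{KL}(q_\theta\|p_0)-\sum_i\mathbb E_{q_\theta}\log t_i.\tag{2}
$$

This elimination is not new. The free energy is written as a function of the moments in [3], problem (1) is solved for scalar factors in [4], and [11] treats the discrete analogue. What we add is that (1) is uniformly well conditioned, and that $s_i$ is uniformly Lipschitz when the frame moves with $q$.

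## 3. The SPIDER-EP algorithm

Define
$$
\rho=e^B,\qquad \omega=\min(B,2\sqrt B),\qquad K=\rho(1+\omega)^6-1,\qquad L=1+3nK.
$$
For $u=(a,M)\in\mathcal D$, set
$$
\theta\oplus u=\big(m+C(I-M)^{-1}a,\;C(I-M)^{-1/2}\big).
$$
This is a frame of the Gaussian proportional to $q_\theta e^{u}$.

> **Subroutine** $\mathrm{SITE}(i,\theta,J)$. Set $c^0=0$. For $j=0,\dots,J-1$, define $c^{j+1}$ by
> $$\nabla A(c^{j+1})=\nabla A(c^j)-\rho^{-1}\nabla A_i(c^j;\theta).$$
> Return $-c^J$.
>
> **Algorithm 1 (SPIDER-EP).** Set $b=\lceil\sqrt n\rceil$ and $J_k=\lceil\rho^2\log(10^4nL(k+1)^2)\rceil$. Write $\hat s_{i,k}=\mathrm{SITE}(i,\theta_k,J_k)$. This value is recomputed at each use.
>
> Given $\theta_0$, set $S_0=\sum_i\hat s_{i,0}$. For $k=0,1,\dots$:
>
> 1. Set $g_k=\pi(\theta_k)+S_k$ and $u_k=g_k/(20\max(L,\|g_k\|))$.
> 2. Set $\theta_{k+1}=\theta_k\oplus u_k$.
> 3. With probability $1/b$, set $S_{k+1}=\sum_i\hat s_{i,k+1}$. Otherwise, draw a batch $\mathcal B$ of $b$ independent uniform indices and set
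> $$S_{k+1}=S_k+\frac nb\sum_{i\in\mathcal B}(\hat s_{i,k+1}-\hat s_{i,k}).$$

Each step of SITE shifts the moments of the cavity by a fraction of the current mismatch. It costs one moment evaluation and a closed-form conversion of Gaussian parameters. The algorithm stores two frames and a few elements of $\mathcal Q$, hence $O(d^2)$ numbers.

Step 3 is the path-integrated estimator of [12, 13], with epochs of geometric length as in [14, 15]. In [15] it is applied to the EM mean field, which is a preconditioned gradient of a Lyapunov function. The last step of our proof follows that scheme.

Unlike in [15], the preconditioner here has no uniform spectral bounds. In fixed coordinates, an old estimation error could be magnified as $q$ moves. One known remedy confines each epoch to a region where the geometry is almost constant [16]. Step 3 instead subtracts coefficients taken in two different frames, so that old errors keep their norm. This is akin to vector transport in Riemannian SPIDER [17] and to the local parameterizations of [18].

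**Theorem 1.** *Assume A1 and let $\Delta=W(\theta_0)-\inf W$. The iterates of Algorithm 1 satisfy*
$$
\sum_{k\ge0}\mathbb E\big[\min(\|h(\theta_k)\|,L)^2\big]\le 135\,L\Delta+1.\tag{3}
$$
*Almost surely, $h(\theta_k)\to0$, the sequence $(q_{\theta_k})$ stays in a compact set of nondegenerate Gaussians, and each of its limit points is an EP fixed point.*

The proof is in Section 5.

**Complexity for $\epsilon$-approximate fixed points.** Let $\epsilon\le L^2$ and $N=\lceil10(135L\Delta+1)/\epsilon\rceil$. Stop at an index drawn uniformly from $\{0,\dots,N-1\}$. By (3) and Markov's inequality, $\|h\|^2\le\epsilon$ with probability at least $9/10$. An iteration calls SITE at most $n/b+2b\le3b$ times on average. The expected number of moment evaluations is therefore
$$
O\Big(\rho^2\Big(n+\frac{\sqrt n\,(1+L\Delta)}{\epsilon}\Big)\log(2nLN)\Big).\tag{4}
$$
Recomputing the full sum at each iteration would replace $\sqrt n$ with $n$.

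**Explicit bounds.** Start from the prior. Then $\Delta\le nB$ by (2), so (4) is polynomial in $n$, $\rho$ and $1/\epsilon$, whatever the dimension.

- For fixed $B$, the cost is $\tilde O(n+n^{5/2}/\epsilon)$. Equivalently, the residual per example satisfies $\|h/n\|^2\le\epsilon$ after $\tilde O(n+\sqrt n/\epsilon)$ evaluations.
- For a Gibbs posterior with losses in $[0,1]$ and inverse temperature $\lambda\le n$, we have $B=\lambda/n$ and $K=O(B)$. The cost is $\tilde O(n+\sqrt n(1+\lambda)^2/\epsilon)$.

We do not claim that these bounds are optimal.

## 4. Unbounded log-likelihoods

The bound (4) is exponential in $B$. For smooth factors, the number of site computations can be bounded without any reference to $B$.

**A2.** The functions $V_i=-\log t_i$ are nonnegative and $C^2$, with $|\nabla V_i|\le G$ and $\|\nabla^2V_i\|\le\beta$.

Problem (1) may now have no solution. We fix $\delta\in(0,1)$ and require each cavity to keep a fraction $\delta$ of the precision of $q$:
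$$
\Psi_i(\theta)=-\min\{A_i(c;\theta):\ c=(a,M),\ M\preceq(1-\delta)I\}.\tag{5}
$$
The next result counts exact solutions of the single-factor convex problem (5), rather than moment evaluations.

**Theorem 2.** *Assume A2. Let $L'=n(\beta+G^2)$, $\Delta'=\sum_i\mathbb E_{p_0}V_i$ and $\epsilon>0$. There is an algorithm that stores $O(d^2)$ numbers, solves $O(n+\sqrt n\,L'\Delta'/\epsilon)$ problems (5), and returns a frame $\theta=(m,C)$ for which the following holds with probability at least $9/10$. If*

1. *$G\|C\|<1-\delta$; or*
2. *all $V_i$ are convex, $\delta\le\min(1/2,1/(8G^2))$ and $\epsilon<1/(16G^2)$; or*
3. *A1 also holds and $\delta\le e^{-2B-1}$,*

*then the minimizers in (5) define sites that satisfy (F1) exactly, and*
$$
\mathbb E_{q_\theta}\Big|\nabla_x\log\frac{p_0\exp(\sum_i s_i)}{q_\theta}\Big|^2\le\epsilon.\tag{6}
$$

The first condition can be checked on the output. It says that no single log-likelihood varies much over one standard deviation of $q_\theta$.

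# Supplementary material

## 5. Proof of Theorem 1

For $u=(a,M)\in\mathcal D$, write $\Lambda=I-M$, with eigenvalues $\lambda_j$, and $v=\Lambda^{-1/2}a$. A Gaussian integral gives
$$
A(u)=\tfrac12|v|^2+\tfrac12\sum_j(\lambda_j-1-\log\lambda_j).\tag{7}
$$
If $y\sim\nu$, then $z=\Lambda^{-1/2}(y+v)\sim\nu_u$, and $y$ is the coordinate of the frame $\theta\oplus u$. Define the change of frame $T_u:\mathcal Q\to\mathcal Q$ by $(T_uf)(y)=f(z)-\mathbb E_{\nu_u}f$. Then
$$
\nabla^2A(u)=T_u^*T_u,\qquad T_u=\mathsf{Sh}(v)\,\mathsf{Sc}(\Lambda^{-1/2}),
$$
where $\mathsf{Sh}(v)(a',M')=(a'+M'v,M')$ and $\mathsf{Sc}(P)(a',M')=(Pa',PM'P)$.

We use three elementary facts:

- $\mathsf{Sh}(v)^{-1}=\mathsf{Sh}(-v)$ and $\|\mathsf{Sh}(v)-I\|\le\sqrt2|v|$.
- If $P$ is symmetric with eigenvalues $p_j$, then $\mathsf{Sc}(P)$ is self-adjoint with eigenvalues $p_j$ and $p_jp_l$.
- For any operators, $1+\|XY-I\|\le(1+\|X-I\|)(1+\|Y-I\|)$.

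**Lemma 3.**

*(a) If $\|u\|\le1/20$, then $u\in\mathcal D$, $\|T_u-I\|\le4\|u\|$, $\frac12I\preceq\nabla^2A(u)\preceq\frac32I$, and $\mathrm{KL}(\nu_u\|\nu)\le\|u\|^2$.*

*(b) For any $u\in\mathcal D$, $\mathrm{KL}(\nu_u\|\nu)\ge\frac14\min(\|u\|,1/20)^2$.*

*(c) If $A(u)\le\omega^2/4$, then*
$$
\|T_u^{-1}-I\|\le(1+\omega)^3-1,\qquad \|u\|\le\omega(1+\omega),
$$
$$
\Lambda\succeq e^{-2B-1}I,\qquad \|T_u\|\le(1+\omega)e^{2B+1}.
$$

*Proof.* (a) Let $\tau=\sqrt2\|u\|$, so that $\|M\|\le\tau<1$. Both factors of $T_u$ are within $\tau/(1-\tau)$ of $I$. Hence
$$
\|T_u-I\|\le(1-\tau)^{-2}-1\le4\|u\|\le1/5,
$$
which gives the Hessian bounds. The last claim of (a), and (b), follow from these bounds and the identity
$$
\mathrm{KL}(\nu_u\|\nu)=\int_0^1\alpha\,\langle u,\nabla^2A(\alpha u)u\rangle\,d\alpha .
$$
For (b), restrict the integral to $\alpha\|u\|\le1/20$.

(c) Since $\lambda-1-\log\lambda\ge(\sqrt\lambda-1)^2$, equation (7) yields
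$$
|v|^2+\sum_j(\sqrt{\lambda_j}-1)^2\le\omega^2/2 .
$$
Thus $\|\mathsf{Sh}(\pm v)-I\|\le\omega$ and $\|\mathsf{Sc}(\Lambda^{1/2})-I\|\le(1+\omega)^2-1$. This proves the first bound. For the second,
$$
\|u\|^2=|\Lambda^{1/2}v|^2+\tfrac12\sum_j(\sqrt{\lambda_j}-1)^2(\sqrt{\lambda_j}+1)^2\le(1+\omega)^2\omega^2 .
$$
Finally, $-1-\log\lambda_j\le\omega^2/2\le2B$, which gives the last two bounds. ∎

In the rest of this section, A1 is assumed.

**Proposition 4.** *For any $\theta$ and $i$,*
$$
\rho^{-1}\nabla^2A\preceq\nabla^2A_i(\cdot\,;\theta)\preceq\rho\,\nabla^2A\quad\text{on }\mathcal D.\tag{8}
$$
*The function $A_i(\cdot\,;\theta)$ has a unique minimizer $c^\star$. With $H=\nabla^2A_i(c^\star;\theta)$,*
$$
A(c^\star)\le\omega^2/4\le B,\qquad \|c^\star\|\le K/6,\qquad \|H^{-1}-I\|\le K .
$$

*Proof.* The density of a tilted distribution with respect to its cavity lies in $[\rho^{-1},\rho]$. Since $\operatorname{Var}f=\min_\alpha\mathbb E(f-\alpha)^2$, this gives (8).

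By (7), the sublevel sets of $A$ are compact subsets of $\mathcal D$. As $A-B\le A_i\le A$, a minimizer exists. It is unique by strict convexity.

Let $r$ be the tilted distribution at $c^\star$. We have $\mathbb E_r\chi=0$, hence $\mathbb E_rc^\star=0$ and
$$
\mathrm{KL}(r\|\nu_{c^\star})=\mathrm{KL}(r\|\nu)+A(c^\star)\ge A(c^\star).
$$
The left side is at most $B$. It also equals $\int_0^1\alpha\operatorname{Var}_{r_\alpha}(\log t_i)\,d\alpha$, where $r_\alpha\propto t_i^\alpha\nu_{c^\star}$, so it is at most $B^2/8$. Thus $A(c^\star)\le\omega^2/4$.

Lemma 3(c) now gives $\|c^\star\|\le\omega(1+\omega)\le K/6$. For $F=\nabla^2A(c^\star)$, it also gives $\|F^{-1}-I\|\le(1+\omega)^6-1$. By (8),
$$
\|H^{-1}-F^{-1}\|\le(\rho-1)\|F^{-1}\|\le(\rho-1)(1+\omega)^6 .
$$
The last two bounds sum to $K$. ∎

**Proposition 5.** *SITE is well defined. If $0<\eta<1/20$ and $J\ge\rho^2\log(4K/\eta^2)$, its output is within $\eta$ of $s_i(\theta)$.*

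*Proof.* Let $c=c^j$, and let $r$ be the tilted distribution with cavity $\nu_c$. The right side of the update is the mean of $\chi$ under
$$
\nu_c-\rho^{-1}r+\rho^{-1}\nu .
$$
Since $r\le\rho\nu_c$, this is a probability measure that dominates $\rho^{-1}\nu$. Its covariance is positive definite, so $c^+=c^{j+1}$ exists and is unique.

The update is a Bregman gradient step, and we use its standard analysis [19]. Let
$$
D(c',c)=A(c')-A(c)-\langle\nabla A(c),c'-c\rangle=\mathrm{KL}(\nu_c\|\nu_{c'}).
$$
By (8), then the definition of $c^+$, then (8) again,
$$
\begin{aligned}
A_i(c^+)&\le A_i(c)+\langle\nabla A_i(c),c^+-c\rangle+\rho D(c^+,c)\\
&=A_i(c)+\langle\nabla A_i(c),c^\star-c\rangle+\rho D(c^\star,c)-\rho D(c^\star,c^+)\\
&\le A_i(c^\star)+(\rho-\rho^{-1})D(c^\star,c)-\rho D(c^\star,c^+).
\end{aligned}
$$
Hence $D(c^\star,c^+)\le(1-\rho^{-2})D(c^\star,c)$. Since $D(c^\star,0)=A(c^\star)\le B$ and $K\ge B(1+\omega)^6$, we obtain
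$$
D(c^\star,c^J)\le\frac{\eta^2}{4(1+\omega)^6}.
$$
A change of frame gives $D(c^\star,c^J)=\mathrm{KL}(\nu_w\|\nu)$ with $w=T_{c^\star}(c^J-c^\star)$. Lemma 3(b) yields $\|w\|\le\eta(1+\omega)^{-3}$. We conclude with $\|T_{c^\star}^{-1}\|\le(1+\omega)^3$. ∎

**Proposition 6.** *The function $q_\theta\mapsto\|h(\theta)\|$ is continuous. For any $\theta$, $i$ and $\|u\|\le1/20$,*
$$
\|s_i(\theta\oplus u)-s_i(\theta)\|\le3K\|u\|,\tag{9}
$$
$$
W(\theta\oplus u)\le W(\theta)-\langle\nabla A(u),h(\theta)\rangle+L\|u\|^2.\tag{10}
$$

*Proof.* Fix $\theta$. For $u\in\mathcal D$, the map $c\mapsto T_u(c-u)$ is a bijection of $\mathcal D$, and
$$
A_i\big(T_u(c-u);\theta\oplus u\big)=A_i(c;\theta)-A(u)-\langle c-u,\nabla A(u)\rangle.\tag{11}
$$
By Proposition 4 at $\theta\oplus u$, this expression has a unique minimizer $c_i(u)$. It solves $\nabla A_i(c_i(u);\theta)=\nabla A(u)$, so it is smooth in $u$ by the implicit function theorem. Set
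$$
\tilde s_i(u)=u-c_i(u),\qquad \tilde h(u)=\pi(\theta)-u+\sum_i\tilde s_i(u).
$$
Then $s_i(\theta\oplus u)=T_u\tilde s_i(u)$ and $h(\theta\oplus u)=T_u\tilde h(u)$. This proves continuity.

Let $H_u$ be the operator $H$ of Proposition 4 at $\theta\oplus u$. We have $\nabla^2A_i(c_i(u);\theta)=T_u^*H_uT_u$. The Jacobian of $\tilde s_i$ is therefore
$$
I-(T_u^*H_uT_u)^{-1}T_u^*T_u=T_u^{-1}(I-H_u^{-1})T_u .
$$
For $\|u\|\le1/20$ we have $\|T_u\|\le6/5$ and $\|T_u^{-1}\|\le5/4$, so this Jacobian has norm at most $3K/2$. Consequently,
$$
\begin{aligned}
\|s_i(\theta\oplus u)-s_i(\theta)\|
&\le\|T_u\|\,\|\tilde s_i(u)-\tilde s_i(0)\|+\|T_u-I\|\,\|s_i(\theta)\|\\
&\le\big(\tfrac95+\tfrac46\big)K\|u\|,
\end{aligned}
$$
which proves (9). The same Jacobian bound shows that $\tilde h$ is $L$-Lipschitz on this ball.

Next,
$$
\mathrm{KL}(q_{\theta\oplus u}\|p_0)=\mathrm{KL}(q_\theta\|p_0)+\langle u-\pi(\theta),\nabla A(u)\rangle-A(u).
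$$
Differentiating this identity and the minimum of (11) gives
$$
\nabla_uW(\theta\oplus u)=-\nabla^2A(u)\,\tilde h(u).
$$
Integrate along $[0,u]$, using $\int_0^1\nabla^2A(\alpha u)u\,d\alpha=\nabla A(u)$. Replacing $\tilde h(\alpha u)$ with $\tilde h(0)=h(\theta)$ causes an error of at most $\int_0^1\frac32\alpha L\|u\|^2d\alpha\le L\|u\|^2$. This proves (10). ∎

Set $\varepsilon_k=1/(50(k+1))$ and $\mathcal E=\sum_{k\ge0}\varepsilon_k^2<10^{-3}$. For $N\ge1$, set $U_N=\sum_{k<N}\mathbb E\|u_k\|^2$.

**Proposition 7.** *For any $N\ge1$,*
$$
\sum_{k<N}\mathbb E\|g_k-h(\theta_k)\|^2\le4L^2U_N+18\,\mathcal E .
$$

*Proof.* Proposition 5 and the choice of $J_k$ give $\|\hat s_{i,k}-s_i(\theta_k)\|\le\varepsilon_k/n$. Since $\|u_k\|\le1/20$, inequality (9) yields
$$
n\|\hat s_{i,k+1}-\hat s_{i,k}\|\le L\|u_k\|+2\varepsilon_k .
$$
Let $e_k=S_k-\sum_i\hat s_{i,k}$. Let $\mathcal F_k$ be generated by the draws made before iteration $k$. The frames $\theta_k,\theta_{k+1}$, and hence all $\hat s_{i,k},\hat s_{i,k+1}$, are $\mathcal F_k$-measurable.

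With probability $1/b$, $e_{k+1}=0$. Otherwise, $e_{k+1}-e_k$ is an average of $b$ conditionally independent centered terms. Therefore
$$
\mathbb E[\|e_{k+1}\|^2\mid\mathcal F_k]\le\Big(1-\frac1b\Big)\|e_k\|^2+\frac{2L^2\|u_k\|^2+8\varepsilon_k^2}{b}.
$$
As $e_0=0$, summation gives $\sum_{k<N}\mathbb E\|e_k\|^2\le2L^2U_N+8\mathcal E$. We conclude with $\|g_k-h(\theta_k)\|\le\|e_k\|+\varepsilon_k$. ∎

*Proof of Theorem 1.* Write $E_k=\|g_k-h(\theta_k)\|$. Lemma 3(a) gives
$$
\langle\nabla A(u_k),u_k\rangle\ge\tfrac12\|u_k\|^2,\qquad \|\nabla A(u_k)\|\le\tfrac32\|u_k\|.
$$
Moreover, $g_k$ equals $u_k$ times a scalar that is at least $20L$. By (10) and Young's inequality,
$$
\begin{aligned}
W(\theta_{k+1})-W(\theta_k)&\le-9L\|u_k\|^2+\tfrac32E_k\|u_k\|\\
&\le-\tfrac{15}2L\|u_k\|^2+\tfrac{3}{8L}E_k^2 .
\end{aligned}\tag{12}
$$
Summing over $k<N$ and applying Proposition 7 yields $L^2U_N\le L\Delta/6+9\mathcal E/8$.

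By construction, $\min(\|g_k\|,L)=20L\|u_k\|$. Hence $\min(\|h(\theta_k)\|,L)\le20L\|u_k\|+E_k$, and
$$
\sum_{k<N}\mathbb E\big[\min(\|h(\theta_k)\|,L)^2\big]\le808L^2U_N+36\,\mathcal E\le135L\Delta+945\,\mathcal E .
$$
This proves (3), which implies $h(\theta_k)\to0$ almost surely.

Proposition 7 and the bound on $U_N$ also give $\sum_kE_k^2<\infty$ almost surely. By (12), the sequence $W(\theta_k)$ is then bounded. By (2), so is $\mathrm{KL}(q_{\theta_k}\|p_0)$, whose sublevel sets are compact among nondegenerate Gaussians. By continuity, $h$ vanishes at every limit point. ∎

The last result of this section compares $\|h\|$ with the residual of ordinary EP.

**Proposition 8.** *Let $\kappa=(1+\omega)e^{2B+1}$, and suppose that $h=h(\theta)$ satisfies $\kappa\|h\|\le1/20$. Then $q^\sharp\propto p_0\exp(\sum_is_i(\theta))$ and its cavities are proper Gaussians. The tilted distributions $r_i^\sharp\propto t_iq^\sharp e^{-s_i(\theta)}$ satisfy, in the frame $\theta$,*
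$$
\mathrm{KL}(q^\sharp\|q_\theta)\le\|h\|^2,\qquad
\|\mathbb E_{r_i^\sharp}\chi-\mathbb E_{q^\sharp}\chi\|\le3\rho\kappa^2\|h\|.
$$

*Proof.* In the frame $\theta$, $q^\sharp$ is $\nu_h$, so the first bound is Lemma 3(a).

The $i$th cavity is $\nu_{c+h}$ with $c=-s_i(\theta)$. By Lemma 3(c), $\|T_c\|\le\kappa$. For $\alpha\in[0,1]$, we therefore have $c+\alpha h\in\mathcal D$ and
$$
\nabla^2A(c+\alpha h)=T_c^*\,\nabla^2A(\alpha T_ch)\,T_c\preceq\tfrac32\kappa^2I .
$$
By (8) and $\nabla A_i(c;\theta)=0$, this gives $\|\nabla A_i(c+h;\theta)\|\le\frac32\rho\kappa^2\|h\|$. Adding $\|\nabla A(h)\|\le\frac32\|h\|$ proves the second bound. ∎

## 6. Proof of Theorem 2

Assume A2. In this section, $\theta=(m,C)$ ranges over all pairs with $C$ symmetric, with squared norm $|m|^2+\|C\|_F^2$. Formula (5) makes sense even when $C$ is singular. The next lemma is the counterpart for EP of the smoothness bound of [20] for Gaussian variational inference.

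**Lemma 9.** *Problem (5) has a unique minimizer $c_i=(a_i,M_i)$. Let $r_i$ be its tilted distribution, and set*
$$
Y_i=I-\mathbb E_{r_i}zz^T,\qquad \gamma_i=\mathbb E_{r_i}\nabla V_i(m+Cz),\qquad \Gamma_i=\mathbb E_{r_i}[\nabla V_i(m+Cz)z^T].
$$
*Then*
$$
\mathbb E_{r_i}z=0,\qquad Y_i\succeq0,\qquad (I-M_i)Y_i=\delta Y_i,\tag{13}
$$
$$
C\gamma_i=a_i,\qquad C\Gamma_i=I-(I-M_i)(I-Y_i)=M_i+\delta Y_i.\tag{14}
$$
*The gradient of $\Psi_i$ is $(\gamma_i,(\Gamma_i+\Gamma_i^T)/2)$, and it is $(\beta+G^2)$-Lipschitz.*

*Proof.* A nonzero $f\in\mathcal Q$ has a nonzero positive part $f_+$. By compactness, $\mathbb E_\nu[t_if_+]$ is bounded away from zero on the unit sphere of $\mathcal Q$. Since $e^c\ge c_+$, the function $A_i$ is coercive. It is strictly convex, so (5) has a unique minimizer.

Optimality reads $\mathbb E_{r_i}(c-c_i)\ge0$ for all feasible $c=(a,M)$. Varying $a$ gives $\mathbb E_{r_i}z=0$. Taking $M=M_i-ww^T$ gives $Y_i\succeq0$. Taking $M=(1-\delta)I$ gives $\operatorname{tr}[((1-\delta)I-M_i)Y_i]\le0$. Both factors are positive semidefinite, so their product vanishes. This proves (13).

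Integration by parts gives $\mathbb E_{r_i}\nabla\log r_i=0$ and $\mathbb E_{r_i}[(\nabla\log r_i)z^T]=-I$. Together with (13), these identities yield (14).

Now let $\theta'=\theta+(\dot m,\dot C)$, $y=\dot m+\dot Cz$ and $\Xi=V_i(m+Cz+y)-V_i(m+Cz)$. For any feasible $c$,
$$
A_i(c;\theta')-A_i(c_i;\theta)=\log\mathbb E_{r_i}e^{c-c_i-\Xi}.
$$
This implies
$$
-\log\mathbb E_{r_i}e^{-\Xi}\le\Psi_i(\theta')-\Psi_i(\theta)\le\mathbb E_{r_i}\Xi .
$$
The left inequality comes from the choice $c=c_i$. The right one comes from Jensen's inequality and optimality.

Both bounds are $C^2$ in $\theta'$, because $r_i$ has Gaussian tails and $|\Xi|\le G|y|$. At $\theta'=\theta$, they vanish and have the stated gradient. Hence $\Psi_i$ is differentiable with that gradient. Their second derivatives at $\theta$ in the direction $(\dot m,\dot C)$ are, respectively,
$$
\mathbb E_{r_i}[y^T\nabla^2V_i\,y]-\operatorname{Var}_{r_i}(y^T\nabla V_i)
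\qquad\text{and}\qquad
\mathbb E_{r_i}[y^T\nabla^2V_i\,y].
$$
By (13), $\mathbb E_{r_i}|y|^2\le|\dot m|^2+\|\dot C\|_F^2$. Thus the two continuous functions $\frac12(\beta+G^2)\|\theta\|^2\pm\Psi_i(\theta)$ have a nonnegative lower symmetric second derivative at every point of every line. Both are therefore convex, which is equivalent to the Lipschitz bound. ∎

We use the following published result [21]. Let $f$ be an average of $n$ functions with $L'$-Lipschitz gradients, let $R$ be closed and convex, and suppose $(f+R)(\theta_0)-\inf(f+R)\le\Delta'$. Write
$$
\bar\theta^+=\operatorname{prox}_{R/(2L')}\big(\bar\theta-\nabla f(\bar\theta)/(2L')\big).
$$
With $O(n+\sqrt nL'\Delta'/\epsilon')$ component gradients and a constant number of stored vectors, Prox-SpiderBoost returns $\bar\theta$ such that $2L'\,\mathbb E\|\bar\theta-\bar\theta^+\|\le\sqrt{\epsilon'}$.

*Proof of Theorem 2.* Apply this result with components $n\Psi_i$, initial point $(0,I)$, accuracy $\epsilon'=\epsilon/450$, and
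$$
R(m,C)=\tfrac12(|m|^2+\|C\|_F^2-d)-\log\det C
$$
for $C\succ0$, with $R=+\infty$ otherwise. The smoothness assumption is Lemma 9. The gap is at most $\Delta'$ by the argument for (2).

Return $\theta=\bar\theta^+$, at the cost of $n$ more gradients. Optimality of the proximal step gives $\|\nabla(f+R)(\theta)\|\le3L'\|\bar\theta-\bar\theta^+\|$. By Markov's inequality, $\|\nabla(f+R)(\theta)\|^2\le\epsilon/2$ with probability at least $9/10$. We work on this event.

The gradient is $(\xi,(X+X^T)/2)$, where
$$
\xi=m+\sum_i\gamma_i,\qquad X=C-C^{-1}+\sum_i\Gamma_i .
$$
By (14), $CX$ is symmetric. In an eigenbasis of $C$, the entries $X_{jl}$ and $X_{lj}$ thus have the same sign. Hence $\|X\|_F^2\le2\|(X+X^T)/2\|_F^2$, and
$$
|\xi|^2+\|X\|_F^2\le\epsilon.\tag{15}
$$

Suppose that all $Y_i$ vanish. Then the sites $s_i=-c_i$ satisfy (F1), and (14) gives $h(\theta)=-(C\xi,CX)$. The gradient of this polynomial with respect to $x$ is $-(\xi+Xz)$. So (15) is exactly (6).

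It remains to exclude $Y_i\ne0$. In that case, take a unit vector $w$ in the range of $Y_i$. By (13), $M_iw=(1-\delta)w$. By (14) and the Cauchy–Schwarz inequality,
$$
1-\delta\le w^TC\Gamma_iw\le G|Cw|.\tag{16}
$$
This contradicts condition 1.

Under condition 2, the Brascamp–Lieb inequality [22] gives $I-Y_j\preceq(I-M_j)^{-1}$ for every $j$. The matrices $Y_j$ and $M_j$ commute by (13), so $C\Gamma_j\succeq0$ by (14). Using (15) and (16),
$$
\sqrt\epsilon\,|Cw|\ge w^TCXw\ge|Cw|^2-\delta .
$$
By (16), $|Cw|\ge1/(2G)$, hence $\delta\le|Cw|^2/2$. It follows that $\sqrt\epsilon\ge1/(4G)$, a contradiction.

Under condition 3, Proposition 4 and Lemma 3(c) show that the unconstrained minimizer of $A_i$ is feasible in (5). Hence $Y_i=0$. ∎
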